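# Damped Greedy Learning Is Nearly Minimax for Every Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy algorithms make kernel regression feasible for large samples. Their usual theory is calibrated to the least favorable dictionary, and gives an error of order $\sqrt{\log n/n}$ after about $\sqrt{n/\log n}$ updates. We damp the update of the orthogonal greedy algorithm and stop it when its degrees of freedom balance an observable bias bound. For every dictionary of $N$ atoms, however correlated, the resulting in-sample risk on an $\ell_1$ ball is within a factor $O((\log\log N)^{3/2})$ of the minimax risk *for that dictionary*, provided the latter is at least of order $\log N/n$. The number of updates is minimal up to logarithmic factors. For the sample dependent dictionary of any bounded kernel, the generalization error is $O(n^{-2/3}(\log n)^{1/3})$ after $O(n^{1/3}(\log n)^{-1/6})$ updates. Both orders are exact over the class of bounded kernels. This gives a negative answer to a conjecture of Xu, Lin, Fang, and Li (2016). The method is also strongly consistent, without truncation, whenever the response has a finite variance.

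**Key words and phrases:** Degrees of freedom; Early stopping; Greedy algorithms; Kernel methods; Metric entropy; Minimax risk.

## 1 Introduction

When a sample is very large, a regression method is judged both by its accuracy and by the number of basis functions it has to find and store. Let $z=\{(y_i,x_i)\}_{i\le n}$ be independent observations from
$$Y=f^*(X)+\varepsilon,\qquad f^*(X)=E(Y\mid X),$$
where $X$ has law $\rho_X$ on a compact set $\mathcal X\subset\mathbb R^p$. The generalization error of a prediction $f$ is $\mathcal L(f)=\|f-f^*\|_{\rho_X}^2$. Kernel methods build $f$ from the sample dependent kernel dictionary (SDKD)
$$D_z=\{K(x_i,\cdot):i\le n\}.$$
Throughout, $K$ is continuous and nonnegative definite, $K(x,x)\le1$, and $\mathcal H_K$ is its reproducing kernel Hilbert space.

The orthogonal greedy algorithm (OGA) adds one atom at a time and refits by least squares, so its termination determines both cost and accuracy. Barron et al. (2008) terminate it by a complexity penalty. Ing and Lai (2011) and Stankewitz (2024) study termination in sparse linear models. For the SDKD, Xu, Lin, Fang, and Li (2016) balance a bias bound $T^2/k$ against a variance bound $k\log n/n$, where $T$ bounds the $\ell_1$ norm of the target. They obtain the rate $\sqrt{\log n/n}$ after $T\sqrt{n/\log n}$ steps, and conjecture that this rate is nearly optimal for SDKD-based learning. They also leave open strong consistency for unbounded responses.

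Both sides of that balance ignore the dictionary actually in use. Siegel and Xu (2022) and Li and Siegel (2024) showed that the bias of OGA decays faster when the convex hull of the dictionary has small entropy. However, Siegel and Xu also showed that the $\ell_1$ norms of the iterates cannot be bounded in general. The small entropy therefore does not automatically control the variance.

More is known about convex methods. The Lasso benefits from correlated atoms (Dalalyan, Hebiri, and Lederer (2017)). The projected nearest neighbor estimator of Zhang (2013) is within a factor $O(\log N)$ of the minimax risk for every dictionary, and a recent preprint (arXiv:2612.45530) sharpens its worst-case analysis. These methods solve convex programs over the whole dictionary, which is the computation that greedy learning is meant to avoid.

In this paper we ask whether a forward procedure can find both the best accuracy and the smallest model that a given dictionary allows. We show that it nearly can, once the OGA step is damped. The damped algorithm has the same order of cost per step and retains the entropy rate of OGA, while its coefficients stay bounded. It also computes a lower bound on the minimax risk as it runs, and this tells it when to stop. The main result, Theorem 2, holds for every dictionary. Theorem 3 then determines the exact worst-case rate for the SDKD.

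Several ingredients come from earlier work. Determinants were brought to the analysis of OGA by Siegel and Xu and by Li and Siegel. Expressing an $\ell_1$ penalty through weighted ridge penalties is classical (Grandvalet (1998)). Similar rank-one updates occur in sequential design (Wynn (1970)) and sparse Bayesian learning (Tipping and Faul (2003)). The sources of the geometric lemmas are given in the Appendix.

Section 2 presents the method and its properties. Section 3 discusses what remains open. All proofs are in the Appendix.

## 2 Termination for Damped Greedy Learning

### 2.1 The Framework

Write $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_n$, and use the same notation for vectors in $\mathbb R^n$. Let $g\otimes g$ be the operator $u\mapsto\langle g,u\rangle_ng$ on $\mathbb R^n$.

A *dictionary* $D$ is any finite set of functions with $\|g\|_n\le1$. It may depend on the covariates but not on the responses. Both $D_z$ and its normalized version qualify. For $h\in\operatorname{span}D$, let $\|h\|_1$ be the least $\ell_1$ norm of a coefficient vector representing $h$, and put $\mathcal B_T=\{h:\|h\|_1\le T\}$. Let $H(\eta)$ be the logarithm of the least number of $\|\cdot\|_n$-balls of radius $\eta$ that cover $\mathcal B_1$. The letter $C$ denotes universal constants.

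**Algorithm 1 (damped OGA).** Set $A_0=0$, $\Sigma_0=I$, $f_0=0$ and $r_0=y$. For $k=1,2,\dots$, do the following.

**a.** Choose $g_k\in D$ to maximize $|\langle r_{k-1},g\rangle_n|$. An atom may be chosen more than once.

**b.** Compute $d_k^2=\langle g_k,\Sigma_{k-1}^{-1}g_k\rangle_n$ and set
$$w_k=\frac1{d_k^2+(1+A_{k-1})^{-1}},\qquad A_k=A_{k-1}+w_k,\qquad\Sigma_k=\Sigma_{k-1}+w_k\,g_k\otimes g_k.$$

**c.** Let $\beta\in\mathbb R^k$ minimize
$$\Big\|y-\sum_{j\le k}\beta_jg_j\Big\|_n^2+\sum_{j\le k}\frac{\beta_j^2}{w_j},\tag{1}$$
and put $f_k=\sum_j\beta_jg_j$, $r_k=y-f_k$ and $b_k=\sum_j|\beta_j|$.

OGA corresponds to $w_k=\infty$. The choice in step **b** amounts to taking about half of the OGA step (see Section 2.5). It involves no tuning parameter.

**Proposition 1.** *For every $y$ and every $k\ge1$, the following hold.*

*(a) For every $h\in\operatorname{span}D$,*
$$\|y-f_k\|_n^2+\frac{b_k^2}{A_k}\le\|y-h\|_n^2+\frac{8\|h\|_1^2}{A_k}.\tag{2}$$

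*(b) $2^k\le(1+A_k)\det\Sigma_k$, and $\det\Sigma_k\le2\exp\{2H(1/\sqrt{\pi A_k})\}$.*

*(c) If $D=D_z$, then $\log\det\Sigma_k\le\sqrt{A_k}$ and $A_k\ge k^2/9$.*

By (a), every iterate solves a least squares problem with a squared $\ell_1$ penalty, up to a factor 8 in the penalty. By (b), the number of steps needed to reach a given penalty is controlled by the entropy at the matching scale.

For example, suppose that $y\in\mathcal B_1$ and $H(\eta)=O(\eta^{-\alpha})$. Then $\|y-f_k\|_n=O(k^{-1/\alpha})$ and $b_k\le\sqrt8$. This is the rate of Siegel and Xu, now with bounded coefficients.

### 2.2 Termination Strategy

Let $T>0$ be a bound for the $\ell_1$ norm of the target and $\sigma>0$ a noise level. Put
$$\tau=\sigma^2/n,\qquad \mathrm{df}_k=\operatorname{tr}(I-\Sigma_k^{-1}).$$
Thus $\mathrm{df}_k$ is the usual number of degrees of freedom of the ridge fit (1). Proposition 1 replaces the bias bound $T^2/k$ by the observable quantity $T^2/A_k$. We stop when the nominal variance reaches this quantity, or just before the coefficients become too large:
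$$\hat k=\min\big\{k\ge0:\ \tau(1+\mathrm{df}_k)A_k\ge T^2\ \text{ or }\ b_{k+1}>4T\big\}.\tag{3}$$
We call (3) the degrees-of-freedom termination rule (DTR). Since $w_k\ge1/2$, it always stops.

The rule is justified by Lemma 1 below: at every step, $\min(\tau\,\mathrm{df}_k,\,T^2/A_k)$ is a lower bound for the minimax risk, up to a constant factor and an additive $\tau$. When the first condition in (3) is met, the bias has therefore fallen to a level that no method can improve in order.

### 2.3 Consistency of DTR

Bounded coefficients remove the need to truncate the prediction or to bound the response.

**Theorem 1.** *Suppose that $EY^2<\infty$ and that $\mathcal H_K$ is dense in $L_2(\rho_X)$. Apply DTR to $D_z$ with any fixed $\sigma>0$ and with $T=T_n$, where $T_n\to\infty$ and $T_n^4\log n/n\to0$. Then $\mathcal L(f_{\hat k})\to0$ almost surely.*

For a universal kernel, this is strong universal consistency.

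### 2.4 Convergence Rate

For rates we need one condition, which concerns only the noise.

**C1.** Given the covariates, the errors $\varepsilon_i$ are independent and satisfy $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

If $|Y|\le M$, then C1 holds with $\sigma=M$. Our benchmark is the minimax risk for the given covariates and dictionary,
$$R^*=\inf_{\tilde f}\sup_{h\in\mathcal B_T}E_h\|\tilde f-h\|_n^2,\tag{4}$$
where under $E_h$ the $y_i$ are independent $N(h(x_i),\sigma^2)$ variables. The infimum is over all estimators, with no computational restriction. Put $R=R^*+\tau$.

**Theorem 2.** *Fix the covariates, and let $D$ be any dictionary with at most $N$ atoms, where $N\ge16$.*

*(a) Under C1,*
$$E\|f_{\hat k}-f^*\|_n^2\le C\Big\{\inf_{h\in\mathcal B_T}\|f^*-h\|_n^2+(\log\log N)^{3/2}R+\sqrt{R\,\tau\log N}\Big\}.$$

*(b) For every response vector, $\hat k\le C\,(R/\tau)\log(e+T^2/\tau)$.*

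*(c) Suppose that an estimator is always a linear combination of at most $k\ge1$ atoms, and that its maximal risk in (4) is at most $\lambda R$ for some $\lambda\ge1$. Then $k\ge(R/\tau)/(C\lambda\log^2N)$.*

If $R^*\ge\tau\log N$, the maximal risk of DTR on $\mathcal B_T$ is thus at most $C(\log\log N)^{3/2}R^*$. In all cases it is at most $C\sqrt{\log N}\,R$. Parts (b) and (c) show that the model size is optimal up to logarithmic factors. No incoherence, eigenvalue or entropy condition is involved.

When the entropy is polynomial, the logarithmic factors disappear. The rule does not need to know the exponent.

**Corollary 1.** *Suppose that C1 holds, $f^*\in\mathcal B_T$, and $H(\eta)\le c_0\eta^{-\alpha}$ for all $\eta>0$, where $0<\alpha<2$. Then, with constants depending only on $T,\sigma,c_0,\alpha$,*
$$E\|f_{\hat k}-f^*\|_n^2=O(n^{-2/(2+\alpha)}),\qquad\hat k=O(n^{\alpha/(2+\alpha)}).$$

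For example, consider a Matérn kernel of Sobolev order $s>p/2$. Its sections lie in a ball of the Besov space $B^{2s}_{1,\infty}$, whose sup-norm entropy on a cube is $O(\eta^{-p/(2s)})$ (Edmunds and Triebel (1996)). For every design, DTR then attains the rate $n^{-4s/(4s+p)}$ with $O(n^{p/(4s+p)})$ centers.

We now turn to the generalization error for an arbitrary kernel. For $D=D_z$, let
$$\Delta_n=\inf_{h\in\mathcal B_T}\|f^*-h\|_\infty,\qquad k^*=\lceil n^{1/3}(\log n)^{-1/6}\rceil,\qquad\tilde k=\min(\hat k,k^*).$$

**Theorem 3.** *(a) Under C1, for every kernel, every $\rho_X$ and every $n\ge2$,*
$$E\mathcal L(f_{\tilde k})\le C\,E\Delta_n^2+C_{T,\sigma}\,n^{-2/3}(\log n)^{1/3},$$
*where $C_{T,\sigma}$ depends only on $T$ and $\sigma$.*

*In (b) and (c), $n$ is large, $T=1$, $Y\in\{-1,1\}$, and every regression function satisfies $E\Delta_n^2\le1/n$.*

*(b) There are a kernel, a law $\rho_X$ and a finite family of regression functions on which every estimator $\tilde f$ has $\max E\mathcal L(\tilde f)\ge C^{-1}n^{-2/3}(\log n)^{1/3}$.*

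*(c) For each $1\le k\le\sqrt n$, there are a kernel, a law $\rho_X$ and a regression function such that every linear combination $f$ of $k$ kernel sections has $\mathcal L(f)\ge1/(8k^2)$.*

By (b), the rate in (a) is exact. By (c), any method that attains it for all kernels needs a number of centers of order at least $k^*$.

**Remark 1.** Xu et al. (2016) obtain their rate under their Condition C3. It requires an approximation of a bounded $f^*$ with sup-norm error $o(n^{-1/2})$ and bounded $\ell_1$ norm in the normalized dictionary. Fix any kernel with $K(x,x)>0$ on $\mathcal X$. By continuity and compactness, $\min_i\|K(x_i,\cdot)\|_n$ is bounded away from zero outside an event of exponentially small probability. Their condition then gives $E\Delta_n^2=O(1/n)$ for some fixed $T$. Hence, for every such kernel, the rate $\sqrt{\log n/n}$ can be improved by a power of $n$. This argument does not cover bandwidths that shrink with $n$, for which the normalized atoms may be orthogonal. Theorem 2 still applies in that case.

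### 2.5 Implementation Issue

No matrix has to be inverted. Put $q_k=\Sigma_{k-1}^{-1}g_k$ and $c_k=w_k/(1+w_kd_k^2)$. The Sherman–Morrison formula gives
$$q_k=g_k-\sum_{j<k}c_j\langle q_j,g_k\rangle_nq_j,\qquad r_k=r_{k-1}-c_k\langle r_{k-1},g_k\rangle_nq_k.$$
Moreover $d_k^2=\langle g_k,q_k\rangle_n$, $\mathrm{df}_k=\mathrm{df}_{k-1}+c_k\|q_k\|_n^2$, and $\beta_j=w_j\langle r_k,g_j\rangle_n$.

Step $k$ costs one scan of the dictionary and $O(nk)$ further operations. OGA is the same recursion with $c_k=1/d_k^2$, whereas here $c_k=1/\{2d_k^2+(1+A_{k-1})^{-1}\}$. The path does not depend on $T$ or $\sigma$, so a single run serves all candidate values.

## 3 Concluding Remarks

A damped greedy algorithm, stopped by quantities that it computes along the way, nearly attains the minimax risk and the minimal model size of each individual dictionary. For general kernels, the essential number of updates is about $n^{1/3}$.

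The results concern the damped algorithm, and we do not claim them for OGA itself. Theorem 2 measures error at the observed covariates. We do not know whether a polynomial-time method can remove its factor $(\log\log N)^{3/2}$. DTR takes $T$ and $\sigma$ as inputs, its constants have not been optimized, and we have not tested it numerically.

## References

1. Barron A, Cohen A, Dahmen W, DeVore R. Approximation and learning by greedy algorithms. *Ann Statist.* 2008; 36.
2. Birgé L, Massart P. Gaussian model selection. *J Eur Math Soc.* 2001; 3.
3. Dalalyan A, Hebiri M, Lederer J. On the prediction performance of the Lasso. *Bernoulli.* 2017; 23.
4. Edmunds D, Triebel H. *Function Spaces, Entropy Numbers, Differential Operators.* Cambridge University Press; 1996.
5. Grandvalet Y. Least absolute shrinkage is equivalent to quadratic penalization. *Proc ICANN.* 1998.
6. Ing C, Lai T. A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statist Sinica.* 2011; 21.
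7. Kiefer J, Wolfowitz J. The equivalence of two extremum problems. *Canad J Math.* 1960; 12.
8. Li Y, Siegel J. Entropy-based convergence rates of greedy algorithms. *Math Models Methods Appl Sci.* 2024; 34.
9. Milman V, Szarek S. A geometric lemma and duality of entropy numbers. *Lecture Notes in Math.* 2000; 1745.
10. Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann Probab.* 1994; 22.
11. Rudi A, Camoriano R, Rosasco L. Less is more: Nyström computational regularization. *Proc NIPS.* 2015.
12. Sharp worst-case minimax risk bounds for projected nearest neighbor estimator. Preprint, arXiv:2612.45530.
13. Siegel J, Xu J. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans Inform Theory.* 2022; 68.
14. Stankewitz B. Early stopping for $L^2$-boosting in high-dimensional linear models. *Ann Statist.* 2024; 52.
15. Tipping M, Faul A. Fast marginal likelihood maximisation for sparse Bayesian models. *Proc AISTATS.* 2003.
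16. Tsybakov A. *Introduction to Nonparametric Estimation.* Springer; 2009.
17. Van Trees H. *Detection, Estimation, and Modulation Theory, Part I.* Wiley; 1968.
18. Wynn H. The sequential generation of D-optimum experimental designs. *Ann Math Statist.* 1970; 41.
19. Xu C, Lin S, Fang J, Li R. Prediction-based termination rule for greedy learning with massive data. *Statist Sinica.* 2016; 26:841–860.
20. Zhang L. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann Statist.* 2013; 41.

## Appendix: Proofs of the Theoretical Results

We drop the subscript $n$ from norms and inner products. Write $\mathcal B=\mathcal B_T$ and $m=R/\tau\ge1$. For a subspace $U\subset\mathbb R^n$, let $P$ be the orthogonal projection onto $U$, and let $P^\perp=I-P$. Define
$$\Omega=\sup_{u\in\mathcal B}\{2\langle\varepsilon,u\rangle-\|u\|^2\}\ge0,$$
and let $W$ be the supremum of $E\Omega$ over the noise laws that satisfy C1. By scaling,
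$$2\langle\varepsilon,u\rangle\le c\,\Omega+\|u\|^2/c\qquad\text{for }c>0,\ u\in c\mathcal B.\tag{5}$$
The error $u\in2\mathcal B$ of least squares over $\mathcal B$ satisfies $\|u\|^2\le2\langle\varepsilon,u\rangle$. Hence (5) gives
$$R^*\le4W.\tag{6}$$
Under C1, $\langle\varepsilon,u\rangle$ is sub-Gaussian with variance proxy $\tau\|u\|^2$. Also, $\Omega\le\|P\varepsilon\|^2+2T\max_g|\langle\varepsilon,P^\perp g\rangle|$. Therefore every subspace $U$ satisfies
$$W\le\tau\dim U+2T\max_{g\in D}\|P^\perp g\|\sqrt{2\tau\log(2N)}.\tag{7}$$

We need four lemmas. Lemmas 1 and 2 put the relation of Zhang (2013) between minimax risk and Kolmogorov widths into a form suited to the algorithm. Covering a projected ball by means of the original minimax risk, as in Lemma 3, is also done in arXiv:2612.45530. Lemma 4 iterates Maurey's empirical method. Width bounds of this kind, with a power of the logarithm of the diameter, go back to Milman and Szarek (2000).

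**Lemma 1.** *Let $g_j\in D$ and $w_j>0$ be finitely many atoms and weights. Put $A=\sum w_j$, $\Sigma=I+\sum w_jg_j\otimes g_j$ and $\mathrm{df}=\operatorname{tr}(I-\Sigma^{-1})$. Then, for a universal constant $C_1$,*
$$\min(\tau\,\mathrm{df},\,T^2/A)\le C_1R.$$

*Proof.* We may assume that $\mathrm{df}\ge1$, and we discard atoms with $\|g_j\|=0$. The numbers $\ell_j=w_j\langle g_j,\Sigma^{-1}g_j\rangle$ lie in $(0,1)$ and sum to $\mathrm{df}$. Form a random set $S$ by including each $j$ independently with probability $\ell_j$. Put
$$v_j=w_j/\ell_j,\qquad\Sigma_S=I+\sum_{j\in S}v_jg_j\otimes g_j,\qquad\mathrm{df}_S=\operatorname{tr}(I-\Sigma_S^{-1}).$$
Then $E\Sigma_S=\Sigma$. By the Sherman–Morrison formula,
$$\mathrm{df}_S=\sum_{j\in S}\frac1{1+1/t_j},\qquad t_j=v_j\langle g_j,\Sigma_{S\setminus j}^{-1}g_j\rangle.$$
Let $u=\Sigma^{-1}g_j$, so that $\langle g_j,u\rangle=\langle u,\Sigma u\rangle=1/v_j$. The Cauchy–Schwarz inequality gives $1/t_j\le v_j\langle u,\Sigma_{S\setminus j}u\rangle$, and so $E(1/t_j)\le1$. Since $t_j$ is independent of the event $\{j\in S\}$, Jensen's inequality yields $E\,\mathrm{df}_S\ge\mathrm{df}/2$.

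Also $E\,\mathrm{df}_S^2\le E|S|^2\le2\,\mathrm{df}^2$. By the Paley–Zygmund inequality, $\mathrm{df}_S\ge\mathrm{df}/4$ with probability at least $1/32$. Next, $\Lambda_S=\sum_{j\in S}\sqrt{v_j}$ has mean $\sum_j\sqrt{\ell_jw_j}\le\sqrt{A\,\mathrm{df}}$. By Markov's inequality, we can fix a set $S$ with
$$\mathrm{df}_S\ge\mathrm{df}/4,\qquad\Lambda_S\le33\sqrt{A\,\mathrm{df}}.$$

Let $\theta=\min(\sqrt\tau,T/\Lambda_S)$. The functions $\sum_{j\in S}a_j\sqrt{v_j}g_j$ with $|a_j|\le\theta$ belong to $\mathcal B$. Give the $a_j$ independent squared-cosine priors on $[-\theta,\theta]$, each of Fisher information $\pi^2/\theta^2$. Let $G$ be the Gram matrix of the $\sqrt{v_j}g_j$, $j\in S$. By the inequality of Van Trees (1968), the Bayes mean squared error matrix of any estimator of $a$ dominates $(G/\tau+\pi^2I/\theta^2)^{-1}$.

Any estimator in (4) may be projected onto the span of these atoms without increasing its loss. Since $\theta^2\le\tau$, we get
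$$R^*\ge\operatorname{tr}\{G(G/\tau+\pi^2I/\theta^2)^{-1}\}\ge\frac{\theta^2}{\pi^2}\,\mathrm{df}_S\ge C^{-1}\min(\tau\,\mathrm{df},T^2/A).\qquad\square$$

**Lemma 2.** *There is a subspace $U$ with $\dim U\le Cm$ and $T^2\|P^\perp g\|^2\le CmR$ for all $g\in D$.*

*Proof.* Set $A=T^2/(2C_1R)$. Choose nonnegative weights on $D$ with total $A$ that maximize $\log\det\Sigma$. Lemma 1 gives $\mathrm{df}\le C_1m$. As in Kiefer and Wolfowitz (1960), each partial derivative at the maximum is at most the weighted average of all of them. That is, $\langle g,\Sigma^{-1}g\rangle\le\mathrm{df}/A$ for all $g\in D$.

Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above 2. Then $\dim U\le2\,\mathrm{df}$ and $\|P^\perp g\|^2\le2\,\mathrm{df}/A$. $\square$

In the next two lemmas, $U$ is this subspace, $\mathcal B'=P^\perp\mathcal B$, and $\eta=96\sqrt R$.

**Lemma 3.** *For $u_0\in\mathcal B'$ and $t\ge\eta$, the set $\{u\in\mathcal B':\|u-u_0\|\le t\}$ is covered by $e^{Cm}$ balls of radius $t/2$ with centers in $\mathcal B'$.*

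*Proof.* Let $u_1,\dots,u_M$ lie in this set and be more than $t/2$ apart. It suffices to show that $\log M\le Cm$.

The set $\mathcal C=\{h\in2\mathcal B:\|P^\perp h\|\le t\}$ is symmetric and convex, and $u_i-u_0=P^\perp h_i$ for some $h_i\in\mathcal C$. By volume comparison, $P\mathcal C$ is covered by at most $17^{\dim U}$ sets of the form $Ph_0+P\mathcal C/8$ with $h_0\in\mathcal C$. One of these contains $Ph_i$ for $M'\ge M/17^{\dim U}$ indices. For each such index, choose $l_i\in\mathcal C$ so that
$$h_i'=(h_i-h_0-l_i/8)/6$$
has $Ph_i'=0$. The $h_i'$ belong to $\mathcal B$, have norm at most $t$, and are more than $t/24$ apart.

Multiply them by $\eta/t\le1$, which keeps them in $\mathcal B$. If $M'\ge2$, Fano's inequality gives
$$R^*\ge\Big(\frac\eta{48}\Big)^2\Big\{1-\frac{\eta^2/(2\tau)+\log2}{\log M'}\Big\}.$$
Since $(\eta/48)^2=4R$, this forces $\log M'\le Cm$. Finally, $\dim U\le Cm$. $\square$

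**Lemma 4.** *$W\le C\{(\log\log N)^{3/2}R+\sqrt{R\tau\log N}\}$.*

*Proof.* We have $E\|P\varepsilon\|^2\le\tau\dim U\le CR$. It remains to bound $2\langle\varepsilon,u\rangle-\|u\|^2$ over $u\in\mathcal B'$. We write $u$ as the mean of a random vector, and reduce the variance of that vector by repeated averaging and rounding.

*Step 1: a net.* Let $\mathcal N$ be a maximal subset of $\mathcal B'$ whose points are more than $\eta$ apart. For $a\in\mathcal B'$, let $[a]$ be a nearest point of $\mathcal N$, so that $\|a-[a]\|\le\eta$. Applying Lemma 3 at the radii $2^j\eta,2^{j-1}\eta,\dots,\eta$ shows that at most $e^{Cm(j+1)}$ points of $\mathcal N$ have norm at most $2^j\eta$. Hence, for a large universal $C_2$,
$$\kappa(v)=C_2m\log(e+\|v\|/\eta)\qquad\text{satisfies}\qquad\sum_{v\in\mathcal N}e^{-\kappa(v)}\le1.$$

*Step 2: noise bounds.* Put $s=\lceil m/\log(2N)\rceil$. Let $\mathcal A$ be the set of averages of $s$ vectors of the form $\pm TP^\perp g$, $g\in D$. Then $\log|\mathcal A|\le m+\log(2N)$. Let $\zeta\ge0$ be the least number such that, for all $a\in\mathcal A$ and $v,v'\in\mathcal N$,
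$$\begin{aligned}
\langle\varepsilon,a-[a]\rangle&\le\eta\sqrt{2\tau\{m+\log(2N)+\zeta\}},\\
\Big\langle\varepsilon,\tfrac{v+v'}2-\big[\tfrac{v+v'}2\big]\Big\rangle&\le\eta\sqrt{2\tau\{\kappa(v)+\kappa(v')+\zeta\}},\\
\langle\varepsilon,v\rangle&\le\|v\|\sqrt{2\tau\{\kappa(v)+\zeta\}}.
\end{aligned}\tag{8}$$
A union bound gives $\Pr(\zeta>t)\le3e^{-t}$.

*Step 3: averaging and rounding.* Fix $\varepsilon$ and $u\in\mathcal B'$, and write $\mathbb E$ for expectation over the following auxiliary variables. Since $u$ is a convex combination of the vectors $\pm TP^\perp g$, averaging $s$ independent draws gives a random $a\in\mathcal A$ with $\mathbb Ea=u$. By Lemma 2,
$$\mathbb E\|a-u\|^2\le CmR/s\le\Gamma^2\eta^2,\qquad\text{where }\Gamma=C\sqrt{\log N}\ge2.$$
Define
$$V_0=[a],\qquad V_{l+1}=[(V_l+V_l')/2],$$
where $V_l'$ is an independent copy of $V_l$. Stop at $L=\lceil2\log_2\Gamma\rceil\le C\log\log N$.

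Averaging preserves the mean and divides the standard deviation by $\sqrt2$. Rounding changes each of them by at most $\eta$. With $x=\|u\|/\eta$, induction gives
$$\|\mathbb EV_l\|\le(x+l+1)\eta,\qquad(\mathbb E\|V_l-\mathbb EV_l\|^2)^{1/2}\le(2^{-l/2}\Gamma+4)\eta.$$
Consequently $(\mathbb E\|V_L\|^2)^{1/2}\le(x+L+6)\eta$. By Jensen's inequality, $\mathbb E\kappa(V_l)\le Cm\{L+\log(e+x)\}$ for all $l\le L$.

*Step 4: summation.* We have the identity
$$u=\mathbb E(a-V_0)+\sum_{l<L}\mathbb E\Big(\frac{V_l+V_l'}2-V_{l+1}\Big)+\mathbb EV_L.$$
Apply (8) to its terms, followed by the Cauchy–Schwarz inequality. Since $\tau m=R$ and $m\ge1$,
$$\langle\varepsilon,u\rangle\le C\sqrt{R\tau\log N}+CR\,(x+L)\sqrt{L+\zeta+\log(e+x)}.$$
Now $\|u\|^2\ge Rx^2$ and $L\sqrt{\log(e+x)}\le L^{3/2}+\log^{3/2}(e+x)$. Maximizing over $x\ge0$ gives
$$2\langle\varepsilon,u\rangle-\|u\|^2\le C\sqrt{R\tau\log N}+CR\,(L+\zeta)^{3/2}.$$
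The right side does not depend on $u$. Taking its expectation proves the lemma. $\square$

### Proof of Proposition 1

(a) The ridge problem (1) has residual $r_k=\Sigma_k^{-1}y$ and minimum value $F_k=\langle y,r_k\rangle$. By the Cauchy–Schwarz inequality,
$$F_k\ge\|r_k\|^2+b_k^2/A_k.\tag{9}$$
Put $\mu_k=|\langle r_{k-1},g_k\rangle|$. Since $w_kd_k^2\le1$, the Sherman–Morrison formula gives
$$F_k=F_{k-1}-\frac{w_k\mu_k^2}{1+w_kd_k^2}\le F_{k-1}-\frac{w_k\mu_k^2}2.$$
Let $a_k=F_k-\|y-h\|^2$. We have
$$\|y-h\|^2\ge2\langle r_{k-1},y-h\rangle-\|r_{k-1}\|^2\ge F_{k-1}-2\|h\|_1\mu_k,$$
so $a_{k-1}\le2\|h\|_1\mu_k$. If $a_k>0$, then $a_0\ge\dots\ge a_k>0$ and $\|h\|_1>0$. For $j\le k$,
$$\frac1{a_j}-\frac1{a_{j-1}}\ge\frac{a_{j-1}-a_j}{a_{j-1}^2}\ge\frac{w_j}{8\|h\|_1^2}.$$
Summing gives $a_k\le8\|h\|_1^2/A_k$, which also holds when $a_k\le0$. Together with (9), this proves (2).

(b) Step $k$ multiplies $(1+A)\det\Sigma$ by
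$$\Big(1+\frac{w_k}{1+A_{k-1}}\Big)(1+w_kd_k^2).$$
The two increments sum to 1, so this factor is at least 2. This proves the first inequality.

For the second, let $G_S$ be the Gram matrix of $\{g_j\}_{j\in S}$. Expansion in principal minors gives
$$\det\Sigma_k=\sum_{S\subset\{1,\dots,k\}}\Big(\prod_{j\in S}w_j\Big)\det G_S.$$
If $|S|=s$, the convex hull of $\{\pm g_j\}_{j\in S}$ has $s$-dimensional volume $2^s\sqrt{\det G_S}/s!$. Since this hull lies in $\mathcal B_1$, its volume is at most $e^{H(\eta)}\nu_s\eta^s$ for any $\eta>0$, where $\nu_s$ is the volume of the unit ball of $\mathbb R^s$. Also, $s!\,\nu_s^2\le(2\pi)^s$ and $\sum_{|S|=s}\prod_{j\in S}w_j\le A_k^s/s!$. Thus
$$\det\Sigma_k\le e^{2H(\eta)}\sum_{s\ge0}(\pi A_k\eta^2/2)^s.$$
Take $\eta=1/\sqrt{\pi A_k}$. Note that this argument applies to arbitrary positive weights.

(c) Write $\Sigma_k=I+BB^*$, where $B$ maps the $j$th unit vector of $\mathbb R^k$ to $\sqrt{w_j}g_j$. This operator is the composition of a map $\mathbb R^k\to\mathcal H_K$ with the evaluation map $\mathcal H_K\to\mathbb R^n$. Their Hilbert–Schmidt norms are at most $\sqrt{A_k}$ and 1, respectively. The singular values of $B$ therefore sum to at most $\sqrt{A_k}$.

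Since $\log(1+t^2)\le t$ for $t\ge0$, we get $\log\det\Sigma_k\le\sqrt{A_k}$. Part (b) then gives $k\log2\le2\sqrt{A_k}$, so $A_k\ge k^2/9$. $\square$

### Proof of Theorem 1

All limits below hold almost surely. We first show that $A_{\hat k}\to\infty$. If the first condition in (3) holds, then $\tau(1+\sqrt{A_{\hat k}})A_{\hat k}\ge T_n^2$, because $\mathrm{df}_k\le\log\det\Sigma_k\le\sqrt{A_k}$. If the second holds, then (2) with $h=0$ gives
$$16T_n^2\le A_{\hat k+1}\|y\|^2\le(2A_{\hat k}+1)\|y\|^2.$$
As $\|y\|^2\to EY^2$, the claim follows.

Put $f=f_{\hat k}$ and $\mathcal E(h)=E\{Y-h(X)\}^2$. Let $h$ be a finite combination of kernel sections centered in the support of $\rho_X$. Such functions are dense in $L_2(\rho_X)$, because projecting an element of $\mathcal H_K$ onto their closed span leaves its values on the support unchanged. The sample becomes dense in the support, so moving each center to its nearest sample point changes $h$ by $o(1)$ in sup norm. Hence (2) gives $\limsup\|y-f\|^2\le\mathcal E(h)$. Letting $h$ approach $f^*$ along a sequence,
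$$\limsup\|y-f\|^2\le\mathcal E(f^*).\tag{10}$$

We have $\|f\|_{\mathcal H_K}\le4T_n$ and $\|f\|\le\|y\|$. An average of bounded i.i.d. vectors in a Hilbert space differs from its mean by $O(\sqrt{\log n/n})$, by the inequality of Pinelis (1994) and the Borel–Cantelli lemma. Applied to $K(X,\cdot)\otimes K(X,\cdot)$ in $\mathcal H_K\otimes\mathcal H_K$, this gives $\|f\|^2-\|f\|_{\rho_X}^2\to0$.

Applied to $Y^{(M)}K(X,\cdot)$, where $Y^{(M)}=Y1\{|Y|\le M\}$, it gives $\langle y^{(M)},f\rangle-\int y^{(M)}f\,d\rho\to0$. Here $\rho$ is the law of $(Y,X)$. By the Cauchy–Schwarz inequality,
$$\limsup\Big|\langle y,f\rangle-\int yf\,d\rho\Big|\le2\{EY^2\cdot E(Y-Y^{(M)})^2\}^{1/2}.$$
Letting $M\to\infty$ shows that $\mathcal E(f)-\|y-f\|^2\to0$. With (10), this gives $\mathcal L(f)=\mathcal E(f)-\mathcal E(f^*)\to0$. $\square$

### Proof of Theorem 2

(a) Fix $h\in\mathcal B$ and put $\delta=\|f^*-h\|$. For $k\ge1$ and $u=f_k-h$, inequality (2) gives
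$$\|u\|^2+\frac{b_k^2-8T^2}{A_k}\le2\langle\varepsilon,u\rangle+2\delta\|u\|.$$
Use (5) with $c=\max(5,1+b_k/T)$, together with $2\delta\|u\|\le0.3\|u\|^2+4\delta^2$. This yields
$$\frac12\|f_k-h\|^2+\frac{b_k^2-8T^2}{A_k}\le c\,\Omega+4\delta^2.\tag{11}$$
For $1\le k\le\hat k$ we have $b_k\le4T$, and therefore
$$\|f_k-h\|^2\le16T^2/A_k+10\,\Omega+8\delta^2.\tag{12}$$

Suppose that the first condition in (3) holds at $\hat k$. Then $\hat k\ge1$, and Lemma 1 gives
$$T^2/A_{\hat k}\le\tau+\min(\tau\,\mathrm{df}_{\hat k},T^2/A_{\hat k})\le CR.$$

Suppose instead that $t=b_{\hat k+1}/T>4$. Then $t^2-8\ge1+t$, so (11) at step $\hat k+1$ gives $T^2/A_{\hat k+1}\le\Omega+\delta^2$. If $\hat k\ge1$, then $A_{\hat k+1}\le2A_{\hat k}+1\le4A_{\hat k}$, and (12) applies. If $\hat k=0$, then $\|f_0-h\|^2\le T^2\le T^2/A_1$.

In every case,
$$\|f_{\hat k}-h\|^2\le C(\delta^2+\Omega+R).\tag{13}$$
Lemma 4 and the triangle inequality prove (a).

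(b) We may assume that $k=\hat k-1\ge1$. The rule has not stopped at step $k$, so
$$A_k\le T^2/\tau,\qquad A_k\,\mathrm{df}_k\le T^2/\tau.\tag{14}$$
By Lemma 1, $\mathrm{df}_k\le C_1m$. Each eigenvalue $x$ of $\Sigma_k-I$ lies in $[0,A_k]$ and satisfies
$$\log(1+x)\le\frac x{1+x}\{1+\log(1+x)\}.$$
Hence $\log\det\Sigma_k\le\mathrm{df}_k\{1+\log(1+A_k)\}$. Proposition 1(b) gives the claim.

(c) Every $h\in\mathcal B$ is within distance $\delta=\sqrt{\lambda R}$ of a combination of $k$ atoms. Consider problem (4) with $\tau$ replaced by $\tau'=\delta^2/(k\log N)$. Least squares over all combinations of $k$ atoms has risk at most $C(\delta^2+\tau'k\log N)\le C\delta^2$ (Birgé and Massart (2001)).

Lemma 2, applied at this noise level, gives a subspace with
$$\dim U\le Ck\log N,\qquad T\max_g\|P^\perp g\|\le C\delta\sqrt{k\log N}.$$
Return to the original noise level and use this subspace in (6) and (7). After division by $\tau$,
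$$m\le C\{k\log N+\sqrt{\lambda mk}\,\log N\}.$$
Hence $m\le C\lambda k\log^2N$. $\square$

### Proof of Corollary 1

Let $Z=\sup\{\langle\varepsilon,u\rangle:u\in\mathcal B,\ \|u\|\le t\}$. By convexity, $\Omega\le2Z+Z^2/t^2$. For $t=n^{-1/(2+\alpha)}$, Dudley's entropy bound gives $(EZ^2)^{1/2}=O(n^{-1/2}t^{1-\alpha/2})=O(t^2)$. Thus $W=O(t^2)$, and the risk bound follows from (6) and (13).

Next let $k=\hat k-1\ge1$. For $x\ge0$ and $\theta>0$,
$$\log(1+x)\le\log(1+\theta x)+\frac{x}{\theta(1+x)}.$$
Sum this over the eigenvalues of $\Sigma_k-I$ with $\theta=a/A_k$, where $a>0$. Apply the determinant bound of Proposition 1(b) to the weights $\theta w_j$, whose total is $a$. With (14), we obtain
$$k\log2\le\log(1+T^2/\tau)+\log2+2H(1/\sqrt{\pi a})+\frac{T^2}{\tau a}.$$
Take $a=n^{2/(2+\alpha)}$. $\square$

### Proof of Theorem 3

(a) Let $\mathbf K$ be the kernel matrix, and let $U$ be spanned by its $j$ leading eigenvectors. Since $\operatorname{tr}\mathbf K\le n$, the remaining eigenvalues are at most $n/(j+1)$. Thus
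$$\|P^\perp K(x_i,\cdot)\|^2=\frac{(\mathbf KP^\perp\mathbf K)_{ii}}n\le\frac{\mathbf K_{ii}}{j+1}\le\frac1{j+1}.$$
Put $\psi_n=n^{-2/3}(\log n)^{1/3}$. With $j=\lfloor(n\log n)^{1/3}\rfloor$, bounds (6) and (7) give $W+R\le C_{T,\sigma}\psi_n$.

Choose $h\in\mathcal B$ attaining $\Delta_n$, and let $u=f_{\tilde k}-h$. If $\tilde k=\hat k$, use (13). Otherwise use (12) and $A_{k^*}\ge(k^*)^2/9$. Together these give
$$E\|u\|^2\le C\,E\Delta_n^2+C_{T,\sigma}\psi_n.$$

We now use a standard consequence of the operator Bernstein inequality (Rudi, Camoriano, and Rosasco (2015)). With probability at least $1-1/n$,
$$\|v\|_{\rho_X}^2\le4\|v\|^2+C\,\frac{\log n}n\,\|v\|_{\mathcal H_K}^2\qquad\text{for all }v\in\mathcal H_K.$$
We always have $\|u\|_\infty\le\|u\|_{\mathcal H_K}\le5T$. Hence $E\|u\|_{\rho_X}^2\le4E\|u\|^2+CT^2\log n/n$. Since $\mathcal L(f_{\tilde k})\le2\|u\|_{\rho_X}^2+2\Delta_n^2$, part (a) follows.

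In (b) and (c), $\mathcal X$ is a finite union of disjoint closed intervals of equal length, called cells, and $\rho_X$ is uniform. The kernel is constant on each pair of cells, and is therefore continuous.

(b) Let $J=\lfloor\frac13\log_2n\rfloor$ and $s=\lceil2(n/J^2)^{1/3}\rceil$. Label the cells by $(j,v)\in\{1,\dots,s\}\times\{-1,1\}^J$, and set
$$K\{(j,v),(j',v')\}=1\{j=j'\}\,v^{\top}v'/J.$$
For $\theta=(\theta_1,\dots,\theta_s)$ with $\theta_j\in\{-1,1\}^J$, define
$$f_\theta=\frac1{2s}\sum_{j\le s}K\{(j,\theta_j),\cdot\}.$$
Then $|f_\theta|\le1/2$. There are $O(n^{2/3})$ cells, so for large $n$ all of them are sampled with probability at least $1-1/n$. In that case $\Delta_n=0$, which gives $E\Delta_n^2\le1/n$.

The functions $\phi_{jl}(j',v)=\sqrt s\,1\{j'=j\}v_l$ are orthonormal in $L_2(\rho_X)$, and
$$f_\theta=\gamma\sum_{j,l}\theta_{jl}\phi_{jl},\qquad\gamma=\frac1{2s^{3/2}J}.$$
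For sign variables with means $a,a'\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most $\frac43(a-a')^2$. Two sample laws whose parameters differ in one sign are therefore at divergence at most $\frac43n(2\gamma)^2\le1/6$. Assouad's lemma and Pinsker's inequality (Tsybakov (2009)) give
$$\max_\theta E\mathcal L(\tilde f)\ge\frac{sJ\gamma^2}3=\frac1{12s^2J}\ge C^{-1}\psi_n.$$

(c) Take $2k$ cells, with $K=1$ within a cell and $K=0$ between different cells. Let $f^*\equiv1/(2k)$. For large $n$, every cell is sampled with probability at least $1-1/n$, and then $f^*\in\mathcal B_1$. A combination of $k$ sections vanishes on at least half of the cells. Its generalization error is therefore at least $1/(8k^2)$. $\square$
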